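# The subspace minimization conjugate gradient method on quadratics: A sharp convergence threshold and a counterexample for BBCG3

Claude

*Autonomous unpublished manuscript*

**Abstract** The subspace minimization conjugate gradient (SMCG) method of Yuan and Stoer needs an estimate $\rho_k$ of the curvature along the gradient. For strictly convex quadratics, Dai and Kou (2016) proved linear convergence without line searches when $\rho_k$ never underestimates this curvature and is at most a constant times the squared gradient norm. They asked whether their method BBCG3, which need not meet the first requirement, converges as well. We show that the first requirement can be relaxed: the curvature along the direction conjugate to the last step may be underestimated by any factor up to a fixed number less than 3. The number 3 is sharp. We then answer the question in the negative. In every dimension $n\ge3$ there is a nonempty open set of positive definite Hessians for which BBCG3, started from a suitable point with a Cauchy step, diverges geometrically. The same holds if its multiplier $3/2$ is replaced by any constant greater than 1. On the other hand, BBCG3 converges R-linearly on quadratics with condition number at most 4.44, and multipliers that tend to infinity slowly enough give convergence on all strictly convex quadratics.

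**Keywords** conjugate gradient method, subspace minimization, Barzilai-Borwein method, linear convergence, counterexample

**MSC(2020)** 65K05, 90C20, 90C30

## 1 Introduction

Consider the strictly convex quadratic problem
$$\min f(x)=\tfrac12(x-x^*)^TA(x-x^*),\qquad x\in\mathbb R^n,\tag{1.1}$$
where $A$ is symmetric and positive definite, with smallest eigenvalue $m$, largest eigenvalue $L$ and condition number $\kappa=L/m$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

The subspace minimization conjugate gradient (SMCG) method of Yuan and Stoer [14] obtains $s_k$ by minimizing a quadratic model over $\mathrm{Span}\{g_k,s_{k-1}\}$. The only coefficient of the model that is not available from past gradients is $g_k^TAg_k$, and it is replaced by an estimate $\rho_k$. Using the idea of Barzilai and Borwein [2], Dai and Kou [3] proposed
$$\rho_k=\lambda_k\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\|g_k\|^2.\tag{1.2}$$
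We refer to (1.2) as the Barzilai-Borwein conjugate gradient (BBCG) method. The variant $\lambda_k\equiv3/2$, called BBCG3, performed best in their experiments without line searches.

The convergence theorem of Dai and Kou [3, Theorem 3.3] states that, if
$$g_k^TAg_k\le\rho_k\le M\|g_k\|^2\tag{1.3}$$
for all $k$, then the SMCG method with unit steps satisfies
$$f(x_k)-f(x_{k+1})\ge\frac{\|g_k\|^2}{2(\sqrt L+\sqrt M)^2}.\tag{1.4}$$
BBCG3 may violate the first inequality in (1.3). The first open question in [3, Section 6] is whether it nevertheless converges on (1.1).

Later work has mainly used line searches. Liu and Liu [8] extended BBCG3 to general functions and proved global and R-linear convergence under a generalized Wolfe line search. Lapucci et al. [6] obtained convergence and complexity results for two-dimensional models with safeguards and an Armijo-type line search. Liu et al. [9] designed an SMCG direction that avoids $\rho_k$.

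The Barzilai-Borwein gradient method, by comparison, needs no line search on (1.1). It converges [10], the convergence is R-linear [4], and its sharp worst-case asymptotic rate was recently found by Yang and Yuan [13]; see also Li et al. [7]. To our knowledge, the corresponding question for BBCG3 has remained open.

This paper gives two main results. The first replaces the lower bound in (1.3) by
$$\rho_k\ge\frac1\theta\,g_k^TAg_k+\Big(1-\frac1\theta\Big)\frac{(g_k^Ty_{k-1})^2}{s_{k-1}^Ty_{k-1}},\qquad 1\le\theta<3,\tag{1.5}$$
and shows that convergence can fail for $\theta=3$. For $\theta=1$ it also improves the constant in (1.4) to $1/(2M)$. Condition (1.5) bounds a relaxation factor on one component of the step. It may be compared with the usual bound 2 for relaxing a whole Cauchy step [11] or a whole two-dimensional minimization step [5].

The second result is that the BBCG method can diverge on three-dimensional quadratics for every constant $\lambda_k\equiv\lambda>1$. In particular, the question of Dai and Kou has a negative answer.

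Section 2 puts the SMCG step into a convenient form. Section 3 proves the convergence theorem and its sharpness. Section 4 applies it to the BBCG method and states the divergence theorem, which is proved in Section 5. The last section lists some remaining questions.

## 2 A review of the SMCG step

Let $x_1\ne x_2$ be given. We say that the first step is a Cauchy step if $x_2$ minimizes $f$ along $-g_1$. For $k\ge2$ the method stops if $g_k=0$. Otherwise it takes the step $s_k=-\alpha_kg_k+\nu_ks_{k-1}$, where
$$\begin{pmatrix}\rho_k&g_k^Ty_{k-1}\\ g_k^Ty_{k-1}&s_{k-1}^Ty_{k-1}\end{pmatrix}\begin{pmatrix}-\alpha_k\\ \nu_k\end{pmatrix}=-\begin{pmatrix}\|g_k\|^2\\ g_k^Ts_{k-1}\end{pmatrix}.\tag{2.1}$$
No line search is used. As in [3, 14], the matrix in (2.1) is always assumed positive definite, that is,
$$D_k=\rho_k-\frac{(g_k^Ty_{k-1})^2}{s_{k-1}^Ty_{k-1}}>0.$$

Put $e_k=A^{1/2}(x_k-x^*)$, so that $\|e_k\|^2=2f(x_k)$ and $e_k^TAe_k=\|g_k\|^2$. Let $u_k$ be any nonzero multiple of $e_k-e_{k-1}$. We call $(e_k,u_k)$ the *state*. Dropping the index, define
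$$t=\frac{e^Tu}{\|u\|^2},\quad\gamma=\frac{e^TAu}{\|u\|^2},\quad z=e-tu,\quad p=Ae-\gamma u,\quad N=z^TAe=z^Tp.\tag{2.2}$$
Then $D=\rho-\gamma^2\|u\|^2$. Solving (2.1) gives the next point
$$e^+=e-\alpha Ae+\nu u=z-\alpha p,\qquad\alpha=\frac ND,\quad\nu=\alpha\gamma-t,\tag{2.3}$$
where $\nu$ now refers to the chosen multiple $u$. Since $z$ and $p$ are orthogonal to $u$,
$$u^Te^+=0.\tag{2.4}$$

Thus the method first minimizes $f$ exactly along the last step and then moves along the conjugate direction $p$. The length of the second move is the exact one multiplied by
$$\theta_k=\frac{\|p_k\|^2}{D_k}=\frac{g_k^TAg_k-(g_k^Ty_{k-1})^2/s_{k-1}^Ty_{k-1}}{\rho_k-(g_k^Ty_{k-1})^2/s_{k-1}^Ty_{k-1}}.\tag{2.5}$$
This is the ratio of the true curvature to the model curvature along that direction. Condition (1.3) implies $\theta_k\le1$, and (1.5) is equivalent to $\theta_k\le\theta$.

## 3 Convergence analysis of the SMCG method

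When $\theta_k>2$, the function value may increase. Part of the increase is recovered by the exact minimization along $s_k$ in the next iteration. To account for this, we use the merit function
$$\Phi_k=f(x_k)-\frac25\,\frac{(g_k^Ts_{k-1})^2}{s_{k-1}^Ty_{k-1}}.$$

**Theorem 3.1.** *Apply the SMCG method to* (1.1) *with any $x_1\neq x_2$. Suppose that $D_k>0$ and $\theta_k\le\theta$ for all $k\ge2$, where $\theta\in[1,3)$. Then $f(x_k)/5\le\Phi_k\le f(x_k)$ and*
$$\Phi_k-\Phi_{k+1}\ge\frac{3-\theta}{20}\,\frac{\|g_k\|^4}{\rho_k}.\tag{3.1}$$
*Hence the method terminates at or converges to $x^*$ if $\sum_k\|g_k\|^2/\rho_k=\infty$. If $\rho_k\le M\|g_k\|^2$ for all $k$, then*
$$f(x_k)\le5\Big(1-\frac{(3-\theta)m}{10M}\Big)^{k-2}f(x_2).\tag{3.2}$$
*If $\theta<2$, then in addition*
$$f(x_k)-f(x_{k+1})\ge\frac{2-\theta}2\,\frac{\|g_k\|^4}{\rho_k}.\tag{3.3}$$

*Proof.* Put
$$a=\frac{N^2}{D},\qquad b=t^2\|u\|^2=\frac{(g_k^Ts_{k-1})^2}{s_{k-1}^Ty_{k-1}}.$$
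Since $\|e\|^2=\|z\|^2+b$, we have $0\le b\le2f(x_k)$, which gives the bounds on $\Phi_k$.

We first recover two relations from [3, (3.13) and (3.33)]. By (2.3),
$$\|e^+\|^2=\|e\|^2-b-(2-\theta_k)a.\tag{3.4}$$
Also $\|g_k\|^2=N+t\gamma\|u\|^2$, so the Cauchy-Schwarz inequality gives
$$\|g_k\|^4\le(a+b)(D+\gamma^2\|u\|^2)=(a+b)\rho_k.\tag{3.5}$$
These two relations imply (3.3).

Next, $e^+-e=-tu-\alpha p$, and therefore
$$\|e^+-e\|^2=b+\theta_ka,\qquad(e^+)^T(e^+-e)=(\theta_k-1)a.$$
The first quantity is positive: if $b=0$, then $N\ne0$ by (3.5), so $p\neq0$ and $\theta_ka>0$. Hence the next state is well defined, and its value of $b$ is
$$b^+=\frac{(\theta_k-1)^2a^2}{b+\theta_ka}.\tag{3.6}$$
From (3.4) and (3.6),
$$10(\Phi_k-\Phi_{k+1})=b+5(2-\theta_k)a+4b^+=\frac{(a-b)^2+(3-\theta_k)[(1+\theta_k)a^2+4ab]}{b+\theta_ka}.\tag{3.7}$$
Compare the numerator term by term with
$$(a+b)(b+\theta_ka)=(a-b)^2+(\theta_k-1)a^2+(3+\theta_k)ab.$$
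Because $(3-\theta)/2\le1$ and $0\le\theta_k\le\theta<3$, the right side of (3.7) is at least $(3-\theta)(a+b)/2$. With (3.5), this proves (3.1).

Finally, $\|g_k\|^2\ge2mf(x_k)\ge2m\Phi_k$, so
$$\Phi_{k+1}\le\Big(1-\frac{(3-\theta)m}{10}\,\frac{\|g_k\|^2}{\rho_k}\Big)\Phi_k.$$
The remaining statements follow. □

Under (1.3), inequality (3.3) gives a reduction of at least $\|g_k\|^2/(2M)$, so Theorem 3.1 contains and strengthens (1.4). The next result shows that the range of $\theta$ cannot be enlarged, even after a Cauchy step.

**Theorem 3.2.** *Let $A=\mathrm{diag}(1,2,3)$ and $g_1=(2,1,1)^T$, and let the first step be a Cauchy step. There are parameters $\rho_k\le4\|g_k\|^2$ with $D_k>0$ and $\theta_k\le3$ such that $f(x_k)=f(x_6)>0$ for all $k\ge6$.*

*Proof.* Whenever $p_k\ne0$, any value $\theta_k>0$ can be prescribed through (2.5). Then $D_k>0$ and $\rho_k\le\max\{1,1/\theta_k\}\,g_k^TAg_k$. We take
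$$\theta_2=\frac{31}{35},\quad\theta_3=\frac{2311}{1350},\quad\theta_4=2,\quad\theta_5=\frac{20\sqrt6}{31},\quad\theta_k=3\ \ (k\ge6).$$
Direct calculation gives
$$g_2=\tfrac13(2,-1,-3)^T,\qquad s_2=\tfrac1{30}(-16,1,10)^T,\qquad g_3=\tfrac1{15}(2,-4,0)^T,$$
$$s_3=-\tfrac9{10}g_3,\qquad g_4=\tfrac1{75}(1,16,0)^T.$$
From now on the states lie in the plane of the first two coordinates. Put $q_k=b_k/\|z_k\|^2$, so that $q_4=961/200$.

If $p_k=0$, then $u_k$ is parallel to $Ae_k$, and the Kantorovich inequality for $\mathrm{diag}(1,2)$ gives $q_k/(1+q_k)\ge8/9$. Thus $p_k\ne0$ as long as $q_k<8$. In the plane, $p_k$ is parallel to $z_k$, so $a_k=\theta_k\|z_k\|^2$. Relations (3.4) and (3.6) become
$$f(x_{k+1})=\frac{(1-\theta_k)^2}{1+q_k}f(x_k),\qquad q_{k+1}=\frac{\theta_k^2}{q_k}.$$
Hence $q_5=800/961$ and $q_k=3$ for $k\ge6$, which proves the claim. □

## 4 The BBCG method without line searches

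In the notation of Section 2, the choice (1.2) gives
$$D=\frac{\lambda_k(u^TAu)(e^TAe)-(e^TAu)^2}{\|u\|^2}.\tag{4.1}$$
We assume $\lambda_k>1$. Then $D>0$ by the Cauchy-Schwarz inequality, and the method is well defined.

### 4.1 Cases of convergence

**Corollary 4.1.** *Apply the BBCG method with $\lambda_k>1$ to* (1.1)*, with any $x_1\ne x_2$.*

(i) *If $\lambda_k\to\infty$ and $\sum_k1/\lambda_k=\infty$, it converges to $x^*$ for every $A$.*

(ii) *If $\lambda_k\equiv\lambda$ and $\kappa<3\lambda-2$, it converges R-linearly.*

(iii) *BBCG3 converges R-linearly if $\kappa<(7+2\sqrt{10})/3=4.441\ldots$.*

*Proof.* Take $\|u\|=1$ and put $r=u^TAu$, $G=e^TAe$, $\Gamma=\|Ae\|^2$ and $\chi=\gamma^2/(rG)\in[0,1]$. Then $\rho_k\le\lambda_kLG$. Since $\Gamma\le\kappa rG$,
$$\theta_k=\frac{\Gamma-\gamma^2}{\lambda_krG-\gamma^2}\le\frac{\kappa-\chi}{\lambda_k-\chi}\le\max\Big\{1,\frac{\kappa-1}{\lambda_k-1}\Big\}.$$
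Theorem 3.1 gives (ii). Applied from a sufficiently large index on, it also gives (i).

In case (iii) we have $3(m+L)^2<20mL$ and $\kappa<9/2$. Choose $\theta\in(1,3)$ such that $3(m+L)^2\le4(\theta+2)mL$ and $3\theta/2>\kappa$. Put $\mu=3\theta r/2$, so that $\mu>L$. For $s\in[m,L]$, convexity gives
$$\frac{s}{\mu-s}\le\frac{\mu s-mL}{(\mu-m)(\mu-L)}.$$
By this and the Cauchy-Schwarz inequality,
$$\gamma^2\le(\mu G-\Gamma)\,u^TA(\mu I-A)^{-1}u\le(\mu G-\Gamma)\frac{\mu r-mL}{(\mu-m)(\mu-L)}.$$
Moreover,
$$(\mu-m)(\mu-L)-(\theta-1)(\mu r-mL)=\theta\big[\tfrac34(\theta+2)r^2-\tfrac32(m+L)r+mL\big]\ge0,$$
because the quadratic in brackets has a nonpositive discriminant. Hence $(\theta-1)\gamma^2\le\mu G-\Gamma$, which is equivalent to $\theta_k\le\theta$. Theorem 3.1 applies. □

### 4.2 Divergence for constant multipliers

Some restriction on $A$ is necessary in parts (ii) and (iii).

**Theorem 4.2.** *Let $\lambda>1$ and $n\ge3$. There is a nonempty open set of symmetric positive definite $n\times n$ matrices with the following property. For each $A$ in the set there is a point $x_1$ such that the BBCG method for* (1.1)*, with $\lambda_k\equiv\lambda$ and a Cauchy first step, satisfies*
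$$f(x_k)\ge C\varrho^k\qquad(k\ge1)$$
*for some $C>0$ and $\varrho>1$. In particular, this holds for BBCG3.*

**Remark 4.3.** The dimension cannot be lowered. For $n=2$, the SMCG method with a Cauchy first step reaches $g_j=0$ for some $j\le4$ [3, Theorem 3.1].

We do not claim that the divergent starting points have positive measure. However, each iterate depends continuously on $x_1$ near such a point. So for these matrices no bound $f(x_k)\le C'f(x_1)$ can hold for all $k$ and almost all $x_1$.

## 5 Construction of a divergent sequence

Throughout this section, $c=1/(\lambda-1)$, so that $\lambda c=1+c$. Vectors are written as rows of coordinates.

The step defined by (2.2), (2.3) and (4.1) makes sense for any symmetric $A$ as long as $D\ne0$. The point $e^+$ is unchanged when $A$ or $u$ is rescaled, and it is homogeneous of degree one in $e$. For diagonal $A$, the step commutes with changes of sign of the coordinates.

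We first work with the singular matrix
$$A_\epsilon=\mathrm{diag}(0,1,1/\epsilon),\qquad\epsilon>0\text{ small},$$
and perturb it at the end. The sequence is built from blocks. In each block one step overshoots by a large factor. The third coordinate then keeps the following steps from undoing the whole overshoot, and the state returns to its original shape at a larger scale.

The blocks contain small jumps, which a fixed point argument removes. That argument is of Poincaré-Miranda type and follows the idea of covering relations [15]. The use of a singular limit to control the third coordinate is similar to the anti-integrable limit of [1].

### 5.1 A planar iteration

For $A=\mathrm{diag}(0,1)$, $e=(\xi,h)$ with $h\ne0$, and $u=(T,1)$, the step is
$$\alpha=-\frac{cT(\xi-Th)}h,\qquad e^+=\frac{(1-cT^2)(\xi-Th)}{1+T^2}(1,-T).\tag{5.1}$$
Here $\xi-Th$ is the intercept of the line $e+\mathbb Ru$ on the first axis. If $e=\xi(1,-S)$, then
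$$\alpha=\frac{cT(1+ST)}S,\qquad\nu=\xi\,\frac{S-T-cT(1+ST)}{1+T^2}.\tag{5.2}$$

The formula for $e^+$ in (5.1) also makes sense for $h=0$. Starting from $r_1=(1,0)$ and $T_1=\tau>0$, let $r_{j+1}$ be its value at $(r_j,T_j)$, and let $(T_{j+1},1)$ be parallel to $r_{j+1}-r_j$. With $T_0=0$ we can write
$$r_j=(\zeta_j,-\eta_j),\qquad\eta_j=\zeta_jT_{j-1}.$$

**Lemma 5.1.** *There is $\eta_*\in(0,1)$, depending only on $c$, with the following property. For every $\tau_0>0$ there are $J\ge3$ and $0<\tau_-<\tau_*\le\tau_0$ such that $r_j$ and $T_j$ $(j\le J)$ are continuous in $\tau\in[\tau_-,\tau_*)$ and satisfy*
$$0<T_1<\dots<T_J,\qquad0=\eta_1<\dots<\eta_J,\qquad T_{J-1}>\eta_*,\qquad\eta_J>\eta_*.$$
*Moreover, $T_J(\tau_-)=1$ and $T_J(\tau)\to\infty$ as $\tau\uparrow\tau_*$.*

*Proof.* Put $\Delta_j=T_j-T_{j-1}-cT_j^3(1+T_{j-1}T_j)$. From (5.1),
$$\eta_{j+1}-\eta_j=\frac{\zeta_j\Delta_j}{1+T_j^2},\qquad T_{j+1}-T_j=\frac{cT_j^2(1+T_j^2)(1+T_{j-1}T_j)}{\Delta_j}.$$
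Call $\tau$ admissible if $\Delta_1,\dots,\Delta_{J-1}>0$. This is an open condition. For admissible $\tau$, induction gives
$$\eta_{j+1}>\eta_j,\qquad T_{j+1}\ge(1+c)T_j,\qquad cT_j^2<1\qquad(j<J).$$
Since $T_{j-1}\le T_j/(1+c)$, there are constants $0<\delta_0<1\le C_0$, depending only on $c$, such that
$$T_j\le\delta_0\ \Longrightarrow\ \Delta_j>0\ \text{ and }\ T_{j+1}\le C_0T_j.\tag{5.3}$$
Thus all small $\tau$ are admissible, and $T_J\to0$ as $\tau\to0$.

Let $(0,\tau_*)$ be the largest interval of this form consisting of admissible values. Then $\tau_*\le c^{-1/2}(1+c)^{2-J}$, which is at most $\tau_0$ for large $J$. For the first $j$ with $\Delta_j(\tau_*)\le0$, we have $\Delta_j\to0$ as $\tau\uparrow\tau_*$. Hence $T_J\ge T_{j+1}\to\infty$. Let $\tau_-$ be the largest $\tau<\tau_*$ with $T_J=1$.

On $[\tau_-,\tau_*)$ we have $T_J\ge1$, so (5.3) forces $T_{J-2}\ge\delta_0/C_0^2$. Summing the identities $\zeta_j-\zeta_{j+1}=T_{j+1}(\eta_{j+1}-\eta_j)$ over $j\le J-2$ gives
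$$1-\zeta_{J-1}\le T_{J-1}\eta_{J-1}\le\zeta_{J-1}/c.$$
Therefore $\eta_J>\eta_{J-1}\ge cT_{J-2}/(1+c)$, and we may take $\eta_*=c\delta_0/((1+c)C_0^2)$. □

The planar step approximates the step for $A_\epsilon$ when the third coordinates are small. Let $e=(\xi,h,\epsilon\sigma)$ and $u=(T,1,O(\epsilon))$, where $\xi,h,\sigma,T$ are bounded and $h$ is bounded away from zero. All inner products in (2.2) and (4.1) differ from the planar ones by $O(\epsilon)$. Hence $\alpha$ and the first two coordinates of $e^+$ are given by (5.1) up to $O(\epsilon)$, and the third coordinate of $e^+$ is
$$-\alpha\sigma+O(\epsilon).\tag{5.4}$$

### 5.2 Definition of a block

The polynomial
$$\pi(\beta)=\beta^6-(1+c)\beta^4-c$$
has a unique positive root $\beta_0$. It changes sign there, and $\beta_0^2>1+c$. Put $\varsigma=-1$ if $\sqrt c\,\beta_0^3\ge1$, and $\varsigma=1$ otherwise. Let $\omega_0=\varsigma/\sqrt c$. In both cases,
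$$\varsigma(\omega_0-\beta_0)>0,\qquad\omega_0\ne\beta_0^3,\qquad1+c^2\omega_0\beta_0^3(\beta_0^3-\omega_0)^2\ne0.\tag{5.5}$$
Indeed, if $\varsigma=1$, then $\omega_0>\beta_0^3>\beta_0$. If $\varsigma=-1$, the last expression equals $1-\sqrt c\beta_0^3(\sqrt c\beta_0^3+1)^2\le-3$.

Let $K=J+7$, where $J$ will come from Lemma 5.1. A *block* is a list of states $(e_j,u_j)$, $0\le j\le K$, depending on the variables
$$w,\ U,\ T,\ \beta,\ \omega,\ \tau,\ \sigma_7,\dots,\sigma_{K-1}.$$
We always take
$$-1/\eta_*\le w\le0,\qquad|\beta-\beta_0|\le\delta,\qquad|\omega-\omega_0|\le\delta,\qquad T\ge T_->1,\tag{5.6}$$
with $\delta$ small and $T_-$ large. Put
$$\sigma_0=-\frac1{\beta T(T-w)}\in(-1,0).$$
Primes denote quantities of the following block. The block depends on that block only through $\sigma_0'$.

Write $e_j=(\xi_j,h_j,l_j)$. Let $\alpha_j$, $\nu_j$ and $e_j^+=(\xi_j^+,h_j^+,l_j^+)$ be computed from $(e_j,u_j)$ by the exact step. The block is defined by the following rules.

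(a) $e_0=(w,1,\epsilon\sigma_0)$ and $u_0=(T,1,\epsilon U)$. For $j=0,1,2,4,5$, we set $e_{j+1}=e_j^+$.

(b) $e_4=e_3-\alpha_3Ae_3+\epsilon\hat\nu u_3$, where $\hat\nu$ is the function of $(w,T,\beta,\omega)$ given in (5.10) below.

(c) $\xi_7=\xi_6^+$ and $l_7=\epsilon^3\sigma_7$, and $h_7$ is determined by $u_6^Te_7=0$.

(d) $(\xi_j,h_j)=(\xi_{j-1}^+,h_{j-1}^+)$ for $j\ge8$. The third coordinates are $l_8=\epsilon^3\sigma_8$, $l_j=\epsilon\sigma_j$ for $9\le j<K$, and $l_K=\epsilon h_K\sigma_0'$.

(e) $u_j$ is the multiple of $e_j-e_{j-1}$ with third coordinate 1 if $1\le j\le5$, and with second coordinate 1 if $j\ge6$. There is one exception: the first coordinate of $u_8$ obtained in this way is called $X$, and it is replaced by $\varsigma\tau$.

### 5.3 Expansions within a block

In this subsection $A=A_\epsilon$. The terms $O(\cdot)$ refer to $\epsilon\to0$ and are uniform on compact sets of the variables. The expansions also show that every denominator is nonzero for small $\epsilon$.

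**Lemma 5.2.** *If $\delta$ is small and $T_-$ is large, then*
$$\nu_3=\bar\nu+O(\epsilon),\qquad e_4=(\xi,h,l)+O(\epsilon),\qquad u_4=(\epsilon V_1,\epsilon V_2,1)+O(\epsilon^2),\tag{5.7}$$
*where $\bar\nu,\xi,h,l,V_1,V_2$ are continuous functions of $(w,T,\beta,\omega)$. As $T\to\infty$, uniformly in $w,\beta,\omega$,*
$$\frac\xi T\to c\varphi,\quad\frac h{T^2}\to-c\varphi,\quad\frac hl\to B,\quad TV_1\to\beta-\omega,\quad V_2\to\omega,\quad\frac{\bar\nu}h\to\psi\,\pi(\beta).\tag{5.8}$$
*Here $\varphi,B,\psi$ are positive continuous functions of $\beta$, and $B(\beta_0)=\beta_0^3$.*

*Proof.* By (5.1) and (5.4), as $\epsilon\to0$ we have $e_0\to(\bar e_0,0)$ and $e_1\to(\bar e_1,c/\beta)$, where
$$\bar e_0=(w,1),\qquad\bar e_1=\frac{(cT^2-1)(T-w)}{1+T^2}(1,-T).$$
Let $v=(v_1,v_2)$ be the unit vector in the direction of $\bar e_0-\bar e_1$. Write $\bar e_j=o+d_jv$ for $j=0,1$, with $o\perp v$. As $T\to\infty$, the vector $o$ stays bounded and
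$$Tv_1\to-1,\qquad v_2\to1,\qquad d_0\to1,\qquad d_1/T^2\to-c.$$

For the next three steps use the equivalent matrix $\epsilon A_\epsilon=\mathrm{diag}(0,\epsilon,1)$. The step is a rational function of $(\epsilon,e,u)$, and it is regular at $\epsilon=0$ when the third coordinates of $e$ and $u$ are nonzero. At $\epsilon=0$ it leaves $o$ fixed and acts by (5.1) on the coordinate along $v$ and the third coordinate. Thus, up to $O(\epsilon)$,
$$e_j=(o+d_jv,\bar l_j),\qquad u_j=(W_jv,1)\qquad(j=1,2,3),$$
provided that $\bar l_j\ne0$ and $\bar l_j\ne\bar l_{j-1}$, where $\bar l_0=0$ and $\bar l_1=c/\beta$. The limits below show that these conditions hold for large $T$.

We have $W_1=\beta(d_1-d_0)/c$, and the first line has intercept $d_0$. Hence
$$(d_2,\bar l_2)=d_0\frac{1-cW_1^2}{1+W_1^2}(1,-W_1).$$
As $T\to\infty$, it follows that $(d_1,\bar l_1)/d_1\to(1,0)$ and $(d_2,\bar l_2)/d_1\to(0,\beta)$. One more application of (5.1) gives, with $\varphi=(\beta^2-c)/(\beta^2+1)$,
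$$W_2\to S=-\frac1\beta,\qquad\frac{(d_3,\bar l_3)}{d_1}\to\varphi\Big(1,\frac1\beta\Big),\qquad W_3\to W=-\frac{\beta(\beta^2-c)}{\beta^4+c}.$$

Let $\bar\alpha$ and $\bar\nu$ be the limits of $\alpha_3/\epsilon$ and $\nu_3$ as $\epsilon\to0$. They are given by (5.2), with $(d_3,W_2,W_3)$ in place of $(\xi,S,T)$. A direct calculation gives
$$S-W-cW(1+SW)=\frac{c(\beta^2+1)}{\beta(\beta^4+c)^2}\,\pi(\beta).\tag{5.9}$$
So $\bar\nu/d_3$ tends to a positive multiple of $\pi(\beta)$. Also $\bar\alpha\to\alpha_\infty=cW(1+SW)/S$. At $\beta_0$ we have $W=-\beta_0^{-3}$, and (5.9) gives $\alpha_\infty=1-W/S=1-\beta_0^{-2}$. Thus $0<\alpha_\infty<1$ if $\delta$ is small.

Now set
$$\hat\nu=(\beta-\omega)\,\bar\alpha\,\bar l_3/W_3.\tag{5.10}$$
Rule (b) gives (5.7) with
$$(\xi,h)=o+d_3v,\qquad l=(1-\bar\alpha)\bar l_3,\qquad(V_1,V_2)=(0,h/\bar l_3)+(\omega-\beta)v.$$
These formulas imply (5.8), with $B=\beta/(1-\alpha_\infty)$. □

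In terms of the functions in Lemma 5.2, define
$$\Omega=\xi V_1+hV_2,\quad E=\frac{h^2}l-\Omega,\quad P=\frac{(1+c)E^2}l,\quad Y=\frac{\Omega V_1}h,\quad H=\frac{c\,\Omega P}{h^2}.$$
By (5.8), as $T\to\infty$,
$$\frac{\xi V_1}h\to0,\qquad\frac\Omega h\to\omega,\qquad\frac Ph\to P_\infty=(1+c)B(B-\omega)^2,\qquad H\to c\,\omega P_\infty.\tag{5.11}$$
In view of (5.5), none of $\xi,h,l,V_1,\Omega,P,Y,H$ vanishes if $\delta$ is small and $T_-$ is large. We assume this from now on.

**Lemma 5.3.** *The following expansions hold:*
$$l_6^+/\epsilon=P(c\,\Omega^2/h^2-1)-\xi V_1+O(\epsilon),\tag{5.12}$$
$$l_7^+/\epsilon^2=-c(\sigma_7-\xi Y\Omega/h)+O(\epsilon),\tag{5.13}$$
$$X=-hV_1/P+O(\epsilon),\tag{5.14}$$
$$l_8^+/\epsilon=-\frac{\varsigma\tau}{YH}\Big[cH\sigma_8+\frac{1+c}{1+\tau^2}(\sigma_8-\sigma_7)\Big]+O(\epsilon).\tag{5.15}$$
*Moreover, $(\varsigma\xi_j,h_j)=\varsigma\xi\,r_{j-7}(\tau)+O(\epsilon)$ for $j=8,9$.*

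*Proof.* We evaluate (2.2), (2.3) and (4.1) at the states $j=4,\dots,8$. The symbols $t,\gamma,z,p,N,D,\alpha,\nu$ refer to the state under consideration.

*State 4.* By (5.7), $t=l_4+\epsilon\Omega+O(\epsilon^2)$. So the third coordinate of $z$ is $-\epsilon\Omega+O(\epsilon^2)$, and $N=lE+O(\epsilon)$. Also $\epsilon^2D=l^2/c+O(\epsilon)$. Hence
$$\alpha=\epsilon^2cE/l+O(\epsilon^3),\qquad\nu=-l+O(\epsilon).$$
It follows that $(\xi_5,h_5)=(\xi,h)+O(\epsilon)$, and then (2.4) gives $l_5=-\epsilon\Omega+O(\epsilon^2)$. Since $u_4$ and $u_5$ have third coordinate 1,
$$u_5-u_4=-\frac{\alpha\,(Ae_4-(l_4/\epsilon)u_4)}{l_5-l_4}=\alpha\,(-V_1,\ h/l-V_2,\ 0)+O(\epsilon^3).$$
Using (2.4) again,
$$e_5^Tu_5=e_5^T(u_5-u_4)=\epsilon^2cE^2/l+O(\epsilon^3).$$

*State 5.* Now $t=\epsilon^2cE^2/l+O(\epsilon^3)$ and $\gamma=l_5/\epsilon+\epsilon hV_2+O(\epsilon^2)$. Therefore
$$p=\big(\epsilon\Omega V_1+O(\epsilon^2),\ h+O(\epsilon),\ -\epsilon hV_2+O(\epsilon^2)\big).$$
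Also $N=h^2+O(\epsilon)$ and $\epsilon D=\lambda h^2+O(\epsilon)$. Hence $\alpha=\epsilon/\lambda+O(\epsilon^2)$ and $t/\alpha=\epsilon P+O(\epsilon^2)$. From $e_6-e_5=-\alpha(p+(t/\alpha)u_5)$ we get $(\xi_6,h_6)=(\xi,h)+O(\epsilon)$ and
$$l_6=-\epsilon\Omega+O(\epsilon^2),\qquad u_6=\big(\epsilon Y,\ 1,\ \epsilon(P/h-V_2)\big)+O(\epsilon^2).$$

*State 6.* Here $t=h_6+\epsilon\xi Y+O(\epsilon^2)$. Up to $O(\epsilon^2)$, the last two coordinates of $z$ are $-\epsilon\xi Y$ and $-\epsilon(P+\xi V_1)$. Since $Ae_6=(0,h,-\Omega)+O(\epsilon)$, we obtain $N=\epsilon\Omega P+O(\epsilon^2)$. Also $D=h^2/c+O(\epsilon)$, so
$$\alpha=\epsilon H+O(\epsilon^2),\qquad\nu=-h+O(\epsilon).$$
The third coordinate of $p$ is $-\Omega+O(\epsilon)$, and (5.12) follows from $e_6^+=z-\alpha p$.

By rule (c) and (2.4), $h_7=h_6^++O(\epsilon^2)$ and $h_7=-\epsilon\xi Y+O(\epsilon^2)$. The first coordinate of $u_7$ is thus that of $u_6$ multiplied by
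$$\frac\nu{\nu-\alpha h_6+O(\epsilon^2)}=1-\epsilon H+O(\epsilon^2).$$
Its third coordinate is $-\epsilon\Omega/h+O(\epsilon^2)$. Since $l_7=O(\epsilon^3)$,
$$e_7^Tu_7=e_7^T(u_7-u_6)=-\epsilon^2\xi YH+O(\epsilon^3).$$

*State 7.* We have $Ae_7=(0,h_7,\epsilon^2\sigma_7)$, $t=-\epsilon^2\xi YH+O(\epsilon^3)$ and $\gamma=h_7+O(\epsilon^3)$. Hence
$$p=\epsilon^2(\xi Y^2,\ 0,\ \sigma_7-\xi Y\Omega/h)+O(\epsilon^3).$$
Also $N=h_7^2+O(\epsilon^3)$ and $D=h_7^2/c+O(\epsilon^3)$, so $\alpha=c+O(\epsilon)$. Therefore
$$e_7^+-e_7=-tu_7-\alpha p=\epsilon^2\big(-c\xi Y^2,\ \xi YH,\ -c(\sigma_7-\xi Y\Omega/h)\big)+O(\epsilon^3).$$
This gives (5.13). It also gives $X=-cY/H+O(\epsilon)$, which is (5.14).

*State 8.* Here $\xi_8=\xi+O(\epsilon)$, $h_8=-\epsilon\xi Y+O(\epsilon^2)$, $Ae_8=(0,h_8,\epsilon^2\sigma_8)$ and
$$u_8=\Big(\varsigma\tau,\ 1,\ \epsilon\frac{\sigma_8-\sigma_7}{\xi YH}+O(\epsilon^2)\Big).$$
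Consequently,
$$t=\frac{\varsigma\tau\xi}{1+\tau^2}+O(\epsilon),\qquad\gamma=\frac{h_8}{1+\tau^2}+O(\epsilon^3),$$
$$N=-th_8+O(\epsilon^2),\qquad D=\frac{h_8^2}{c(1+\tau^2)}+O(\epsilon^3).$$
Thus
$$\epsilon\alpha=\frac{c\varsigma\tau}Y+O(\epsilon),\qquad\nu=-\frac{(1+c)\varsigma\tau\xi}{1+\tau^2}+O(\epsilon).$$
Substitution in $e_8^+=e_8-\alpha Ae_8+\nu u_8$ gives (5.15) and the last statement. □

Let $\tau$ lie in a compact subset of $[\tau_-,\tau_*)$. The remaining states are covered by (5.4) and Lemma 5.1. By induction,
$$(\varsigma\xi_j,h_j)=\varsigma\xi\,r_{j-7}+O(\epsilon),\qquad u_j=(\varsigma T_{j-7},1,0)+O(\epsilon)\qquad(9\le j\le K).$$
Furthermore,
$$l_j^+=-\bar\alpha_j\sigma_j+O(\epsilon)\qquad(9\le j<K),\tag{5.16}$$
where $\bar\alpha_j=cT_{j-7}(1+T_{j-8}T_{j-7})/T_{j-8}>0$ by (5.2).

Write the last state as
$$e_K=h_K(\varsigma w^+,1,\epsilon\sigma_0'),\qquad u_K=(\varsigma T^+,1,\epsilon U^+).$$
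Then
$$w^+=-\frac1{T_{J-1}}+O(\epsilon),\qquad T^+=T_J+O(\epsilon),\qquad|h_K|=|\xi|\eta_J+O(\epsilon).\tag{5.17}$$
Finally, $U^+=(h_K\sigma_0'-\sigma_{K-1})/(h_K-h_{K-1})$ has a finite limit as $\epsilon\to0$, and this limit does not depend on $U$.

### 5.4 Proof of Theorem 4.2

*Choice of the ranges.* We confine each variable to a compact interval, making the choices in the following order.

1. By (5.5), (5.8) and (5.11), we can fix $\delta$ and then $T_-$ so that the earlier requirements hold and, on the set (5.6):
   - $\bar\nu$ has one strict sign for $\beta=\beta_0-\delta$ and the opposite sign for $\beta=\beta_0+\delta$;
   - the leading term of (5.12) has one strict sign for $\omega=\omega_0-\delta$ and the opposite sign for $\omega=\omega_0+\delta$;
   - $|cH+1+c|$ is bounded below by a positive constant;
   - $|\xi|\eta_*\ge3$;
   - $\bar X=-\varsigma hV_1/P$ lies between two positive constant multiples of $1/T$.

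   The second property uses $c\omega_0^2=1$. The last holds because $T\bar X\to\varsigma(\omega-\beta)/P_\infty>0$.

2. Choose $\tau_0>0$ smaller than the minimum of $\bar X$ at $T=T_-$, and so small that $cH+(1+c)/(1+\tau^2)\ne0$ for $0<\tau\le\tau_0$. Take $J,\tau_-,\tau_*$ from Lemma 5.1.

3. Choose $T_+>T_-$ so that $\bar X<\tau_-$ at $T=T_+$. Then choose $\tau_+\in(\tau_-,\tau_*)$ with $T_J(\tau_+)>T_+$. Let $T\in[T_-,T_+]$ and $\tau\in[\tau_-,\tau_+]$.

4. Let $|\sigma_j|\le1$ for $9\le j<K$. Let $|\sigma_7|\le C_7$, where $C_7>\max|\xi Y\Omega/h|$.

5. The coefficient of $\sigma_8$ in (5.15) is nonzero and has constant sign. Let $|\sigma_8|\le C_8$, with $C_8$ so large that the leading term of (5.15) exceeds 2 at one endpoint and is below $-2$ at the other.

6. Let $|U|\le C_U$, where $C_U$ exceeds 1 and the largest modulus of the limit of $U^+$.

*The matching equations.* Take an infinite sequence of blocks, each with its own variables. We pair the variables with residuals as follows.

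| Variable | Residual | Reason for the sign change |
|---|---|---|
| $\beta$ | $\nu_3-\epsilon\hat\nu$ | (5.7), choice 1 |
| $\omega$ | $(l_6^+-l_7)/\epsilon$ | (5.12), choice 1 |
| $\sigma_7$ | $(l_7^+-l_8)/\epsilon^2$ | (5.13), choice 4 |
| $T$ | $\varsigma X-\tau$ | (5.14), choices 2 and 3 |
| $\sigma_8$ | $(l_8^+-l_9)/\epsilon$ | (5.15), choice 5 |
| $\sigma_j$, $9\le j<K$ | $l_j^+-l_{j+1}$ | (5.16) |
| $\tau$ | $T^+-T'$ | (5.17), $T_J(\tau_-)=1$, choice 3 |
| $w'$ | $w^+-w'$ | (5.17), $T_{J-1}>\eta_*$ |
| $U'$ | $U^+-U'$ | choice 6 |

For all small $\epsilon$, each residual has the following *sign property*. It has one strict sign when its variable is at the left endpoint of its interval, and the opposite strict sign at the right endpoint, whatever the values of the other variables. Also $|h_K|>2$ by (5.17).

The variables $w$ and $U$ of the first block are still unpaired. We use them to obtain a Cauchy first step. For $A=\mathrm{diag}(a_1,a_2,a_3)$, put
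$$\tilde e=(T,\ a_1/a_2,\ \epsilon Ua_1/a_3),$$
and let $\hat e=(\hat\xi,\hat h,\hat l)$ be the orthogonal projection of $\tilde e$ onto $u_0^\perp$. If $A$ is positive definite, then $A\tilde e=a_1u_0$, so the Cauchy step from $\tilde e$ produces the state $(\hat e,u_0)$. For $A=A_\epsilon$,
$$\hat e/\hat h=\big(-(1+\epsilon^2U^2)/T,\ 1,\ \epsilon U\big).$$
Pair $w$ with $\hat\xi/\hat h-w$, and $U$ with $\hat l/(\epsilon\hat h)-\sigma_0$. For small $\epsilon$, both residuals have the sign property.

*Passing to a positive definite matrix.* Fix such an $\epsilon$, and keep the functions $\sigma_0$ and $\hat\nu$. Rules (a)–(e) are rational in $A$, and at $A_\epsilon$ their denominators do not vanish on the compact range of the variables. There are only finitely many types of residual.

Hence the blocks remain well defined, and the sign properties and the inequality $|h_K|>2$ remain true, for all diagonal $A$ in a neighbourhood of $A_\epsilon$. Let $\mathcal O$ be the nonempty open set of positive triples $(a_1,a_2,a_3)$ in this neighbourhood, and fix one of them.

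*Solving the equations.* List all the variables as $\mathbf z=(z_1,z_2,\dots)\in Q=\prod_iI_i$, where $I_i$ is the interval of $z_i$, and let $F_i$ be the residual paired with $z_i$. Change signs so that $F_i$ is negative at the left endpoint of $I_i$.

Each $F_i$ is continuous and depends on finitely many variables. So the map that sends $z_i$ to the point of $I_i$ nearest to $z_i-F_i(\mathbf z)$ is continuous on $Q$ in the product topology. Tychonoff's theorem [12] states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. By the sign property, no coordinate of a fixed point is an endpoint of its interval. Therefore all the $F_i$ vanish there.

For these values of the variables, every block consists of exact steps. For rule (c), this follows from $l_7=l_6^+$ and (2.4). Moreover,
$$(e_K,u_K)=(h_KRe_0',\,Ru_0'),\qquad R=\mathrm{diag}(\varsigma,1,1).$$
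By homogeneity and symmetry, the blocks join, after scaling and reflection, into one BBCG sequence. It starts at $x_1=x^*+A^{-1/2}\tilde e$ with a Cauchy step.

The scale grows by a factor greater than 2 from each block to the next. The unscaled points of the blocks are nonzero, and by compactness they are bounded away from zero. Hence
$$f(x_k)\ge C\,4^{k/K}$$
for some $C>0$.

Finally, consider the positive definite $n\times n$ matrices that have three eigenvalues forming a triple in $\mathcal O$. They form a nonempty open set of symmetric matrices. The method is invariant under orthogonal changes of variables, so the sequence above can be placed in the corresponding invariant subspace. □

## 6 Conclusions and discussions

For strictly convex quadratics, the SMCG method without line searches converges linearly if its model is positive definite, $\rho_k/\|g_k\|^2$ is bounded, and $\sup_k\theta_k<3$. The number 3 cannot be increased or included. For the choice (1.2), no constant multiplier greater than 1 ensures convergence on all such quadratics when $n\ge3$. Any sequence $\lambda_k>1$ with $\lambda_k\to\infty$ and $\sum_k1/\lambda_k=\infty$ does ensure it.

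The counterexample uses widely separated eigenvalues, specially chosen starting points and exact arithmetic. It is therefore compatible with the good performance on random problems reported in [3]. The following questions remain open.

(1) Does BBCG3 converge on every strictly convex quadratic from almost every starting point?

(2) What is the infimum of the condition numbers for which BBCG3 can fail? By Corollary 4.1 and Theorem 4.2, it is finite and at least $(7+2\sqrt{10})/3$. Our construction gives no numerical upper bound.

(3) Does the variant BBCG1 of [3], which is based on the other Barzilai-Borwein stepsize, converge whenever it is well defined?
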